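# Selective Sampling for Label Ranking without a Compression Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini, Usunier, Laviolette, Lacasse and Gallinari bound the risk of an actively learned ranking function through its divergence from a reference ranker. After $q$ queries in a pool of $m$ instances, their deviation term is of order $\sqrt{q\ln(m/q)/m}$. Recent results on stable compression give $q/m+O(1/\sqrt m)$ for binary losses. We remove the dependence on $q$ for every strategy that queries the instances of highest score, including theirs. We arrange the rankers computed during the run into a decision list, and estimate its divergence on the same pool with deviation $\sqrt{(1+\ln(1/\delta))/(2m)}$. This holds for any base learner, for noisy labels and for every $q\le m$, and needs no additional data. For binary divergences we find the exact worst-case failure probability. We prove that the decision list cannot be replaced by the last ranker, for which every estimator can err by order $q/m$. Finally, we let the reference evolve with the queried labels, which gives bounds that can fall below the risk of the initial reference.

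## 1 Introduction

This paper studies risk bounds for label ranking functions learned by selective sampling. In Information Retrieval, labeling one instance means judging a whole list of alternatives, so the learner is allowed to choose which instances of an unlabeled pool get labeled. We ask how much the pool can still tell us about the result after it has been used to make these choices.

Amini et al. [1] extend the bounds of Kääriäinen [14] to ranking. They bound the risk of a ranker $\bar f$ by the risk of a cross-validated reference plus the expected divergence $D(\bar f)$ between the two, and their algorithm queries the instances of largest divergence. Their main result [1, Theorem 8] assumes deterministic labels. It states that, with probability $1-\delta$, the ranker reconstructed from $q$ queries in a pool of size $m$ satisfies

$$D(\bar f)\le \hat d+\sqrt{\frac{\ln\binom mq+L_q}{2(m-q)}},\qquad L_q=\ln\frac1{\delta\,\pi(q)}. \tag{1}$$

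Here $\hat d$ is the mean divergence on the unqueried instances, and $\pi$ is a prior on the number of queries. The resulting risk bound is never below the risk of the reference. The authors ask whether a reference that evolves with the queries could overcome this.

Later work has followed two lines. (a) For general compression schemes, relative entropy bounds are available for real-valued losses [2], and have been combined with disagreement measured on separate data [3]. They keep the term $\ln\binom mq$, whose order cannot be improved in that generality [12]. (b) Greedy selection is a *stable* compression scheme [17]. For such schemes and binary losses, Hanneke and Kontorovich [13], building on [6], obtain a deviation of order $\sqrt{(q+\ln(1/\delta))/m}$. The strongest results we know are those of Campi and Garatti [9, 11]. They count each selected point as an error and add a margin $O(1/\sqrt m)$, so that the deviation is $q/m+O(1/\sqrt m)$. In all these bounds, the deviation fails to vanish when a fixed fraction of the pool is queried.

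We keep the queries and the training exactly as they are, and change how the trained rankers are used. A new instance is given to the ranker that was current when that instance would have been queried, and to the last ranker if it would never have been queried. For this *cascade*, we prove (1) with $\ln\binom mq$ replaced by $1$, with $m-q$ replaced by $m$, and with the empirical divergence taken over the whole pool (Theorem 6). The matching lower confidence bound also holds. The reason is that the true and empirical divergences of the cascade behave like those of a single threshold on the real line, whatever the base learner.

Several ingredients are classical. Cutting a sample into cells by successive extreme points gives the statistically equivalent blocks of Tukey [20] and Fraser [10]. Campi's Guaranteed Error Machine [8] is a decision list on data-dependent regions, with a risk bound governed by the number of support points. Evaluating each hypothesis on a point before training on it is progressive validation [5], where the order of the points is not chosen by the learner. Our coupling is an analogue of Kallenberg's predictable sampling theorem [15], and we prove it directly. To our knowledge, the resulting bounds for selective sampling are new.

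Section 2 fixes the notation. Section 3 proves the main bound and then answers the question of [1] about evolving references, without the randomized queries that importance weighting requires [4]. Section 4 shows that the bound is tight and that no such result holds for the last ranker.

## 2 Notation

Examples $(x,\ell)\in\mathcal X\times\mathcal L$ follow an arbitrary distribution $\mathcal D$. The label of $x$ belongs to a known set $\mathcal L_x$ and need not be a function of $x$. A ranking function $\bar f$ maps instances to permutations of a finite set of alternatives. Its risk, for a cost $c$ with values in $[0,1]$, is $\epsilon(\bar f)=\mathbb E\,c(\bar f(x),\ell)$.

The reference $\bar f^{cv}$ is any ranking function independent of the pool, such as the cross-validated ranker of [1]. We put

$$\Delta(\bar f,x,\ell)=c(\bar f(x),\ell)-c(\bar f^{cv}(x),\ell),\qquad d(\bar f,x)=\max_{\ell\in\mathcal L_x}\big[c(\bar f(x),\ell)-c(\bar f^{cv}(x),\ell)\big]_+ .$$

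If the reference is randomized, both quantities are averaged over its randomization. Let $D(\bar f)=\mathbb E\,d(\bar f,x)$. Since $\Delta\le d$, we have, as in [1, Theorem 1],

$$\epsilon(\bar f)\le\epsilon(\bar f^{cv})+D(\bar f). \tag{2}$$

To break ties, each example carries an independent number $\xi$, uniform on $[0,1]$. The pool thus consists of $m$ independent points $w_i=(x_i,\ell_i,\xi_i)$ of a space $W$, with common law $\mu$. Labels are hidden until queried. Breaking ties by position in the pool is equivalent: it amounts to handing out the numbers $\xi$ in decreasing order. A ranker may use the number $\xi$ of a test instance, and then $\epsilon$ and $D$ average over it.

We condition throughout on the initial labeled set and on the learner's internal randomness. All maps are assumed jointly measurable. For numbers $V_1,\dots,V_m\in[0,1]$, we write $V_{[1]}\le\dots\le V_{[m]}$ for their order statistics, with $V_{[0]}=0$ and $V_{[m+1]}=1$. The relative entropy between Bernoulli laws is $\mathrm{kl}(a\|b)$.

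## 3 A New Risk Bound for Selective Sampling

We first prove a deviation inequality for functions that are built while the pool is explored. We then apply it to the cascade, and finally bring the queried labels into the bound.

### 3.1 Deviation Bounds for Predictable Functions

**Definition 1 (Score-based sampler).** *A score-based sampler selects the pool points in an order $w_{(1)},\dots,w_{(m)}$. An object indexed by $j$ is called predictable if it is a function of $w_{(1)},\dots,w_{(j-1)}$, labels included. At step $j$, the sampler holds a predictable ranker $\bar f_j$ and a predictable score $s_j:\mathcal X\to\mathbb R$. It selects the remaining point whose key $(s_j(x),\xi)$ is largest in lexicographic order. The ranker obtained after $q\le m$ queries is $\bar f_{q+1}$.*

The *divergence-based strategy* of [1] has $s_j=d(\bar f_j,\cdot)$ and retrains $\bar f_j$ every $k$ steps. The extended margin heuristic [7], farthest-first selection and random sampling are also score-based. A sampler that stops early is continued up to step $m$ for the purpose of the analysis only.

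Write $w\succeq_j w'$ when the key of $w$ at step $j$ is at least that of $w'$. Define

$$R_0=W,\qquad B_j=\{w\in R_{j-1}:w\succeq_j w_{(j)}\},\qquad R_j=R_{j-1}\setminus B_j .$$

Membership in these sets does not depend on the label of $w$. Almost surely, $w_{(j)}$ is the only pool point in $B_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by the indices and values of the first $j$ selected points.

We will use the probability integral transform in the following form. If $\nu$ is a finite measure with $\nu\ll\mu$, then

$$w\mapsto\nu\{w':w'\succeq_j w\}\quad\text{sends $\nu$ to Lebesgue measure on }[0,\nu(W)]. \tag{3}$$

This is the usual transform of the score, in which the continuous variable $\xi$ fills the gap left by each atom. We also need the following published result.

**Theorem 2 (Massart [16]).** *Let $V_1,\dots,V_m$ be independent and uniform on $[0,1]$. Put $K^+=\max_{1\le i\le m}(i/m-V_{[i]})$ and $K^-=\max_{1\le i\le m}(V_{[i]}-(i-1)/m)$. For each sign and every $y\ge\ln2$, we have $\mathbb P\big(2m(K^\pm)^2>y\big)\le e^{-y}$.*

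The next lemma is the basic property of statistically equivalent blocks [10, 20].

**Lemma 3.** *For $j<m$, almost surely $\mu(R_j)>0$. Given $\mathcal F_j$, the $m-j$ unselected points are independent with law $\mu(\cdot\mid R_j)$.*

**Proof:** Fix distinct indices $i_1,\dots,i_j$, and compute $R_1,\dots,R_j$ as though $w_{i_1},\dots,w_{i_j}$ had been selected in this order. Up to a null set, they are selected in this order exactly when $w_{i_l}\in R_{l-1}$ for all $l\le j$, and $w_i\in R_j$ for every other index $i$. The first condition and the set $R_j$ depend only on $w_{i_1},\dots,w_{i_j}$. The second condition constrains each of the other points separately. Both claims follow from Fubini's theorem. ∎

Given predictable functions $g_1,\dots,g_{m+1}:W\to[0,1]$, define

$$G=\sum_{j=1}^m g_j\mathbf 1_{B_j}+g_{m+1}\mathbf 1_{R_m},\qquad p=\int G\,d\mu,\qquad \hat p=\frac1m\sum_{i=1}^mG(w_i). \tag{4}$$

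The function $G$ may depend on all $m$ pool points, and $p$ is random. The following lemma is the key step.

**Lemma 4.** *On an extension of the probability space there are independent uniform variables $V_1,\dots,V_m$ and a random integer $N\in\{0,\dots,m\}$ such that, almost surely,*

$$V_{[N]}\le p\le V_{[N+1]}\qquad\text{and}\qquad \mathbb E[N\mid w_1,\dots,w_m]=m\hat p .$$

*If the $g_j$ take values in $\{0,1\}$, then $N=m\hat p$.*

**Proof:** Suppose first that the $g_j$ are binary. We lay out the mass on which $G=1$ from the left end of $[0,1]$, and the mass on which $G=0$ from the right end. Set

$$a_j=\int_{W\setminus R_j}G\,d\mu,\qquad b_j=1-\int_{W\setminus R_j}(1-G)\,d\mu .$$

These numbers are $\mathcal F_j$-measurable, and they satisfy $b_j-a_j=\mu(R_j)$ and $a_j\le p\le b_j$. For $1\le j\le m$ and $w\in R_{j-1}$, define

$$\phi_j(w)=\begin{cases}a_{j-1}+\mu\{w'\in R_{j-1}:g_j(w')=1,\ w'\succeq_j w\}&\text{if }g_j(w)=1,\\[2pt] b_{j-1}-\mu\{w'\in R_{j-1}:g_j(w')=0,\ w'\succeq_j w\}&\text{if }g_j(w)=0.\end{cases}$$

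The map $\phi_j$ is predictable and has two properties.

(i) *It sends $\mu$ restricted to $R_{j-1}$ to Lebesgue measure on $[a_{j-1},b_{j-1}]$.* To see this, apply (3) to the restrictions of $\mu$ to $R_{j-1}\cap\{g_j=1\}$ and to $R_{j-1}\cap\{g_j=0\}$. The two image intervals are adjacent, since their lengths add up to $b_{j-1}-a_{j-1}$.

(ii) *It sends $\mu$ restricted to $R_j$ to Lebesgue measure on $[a_j,b_j]$.* Indeed, every $w'\in B_j$ and $w\in R_j$ satisfy $w'\succeq_j w$. On $R_j$, the formula for $\phi_j$ is therefore unchanged when $(a_{j-1},b_{j-1},R_{j-1})$ is replaced by $(a_j,b_j,R_j)$, and the argument for (i) applies again.

Let $\tau_i$ be the step at which $w_i$ is selected. Let $V^j$ be the vector with coordinates $V^j_i=\phi_{\min(j,\tau_i)}(w_i)$. Since $\phi_1$ is not random, (i) shows that $V^1$ has independent uniform coordinates.

Now fix $1\le j<m$ and condition on $\mathcal F_j$, which determines both $\phi_j$ and $\phi_{j+1}$. The coordinates with $\tau_i\le j$ are then fixed, and are the same in $V^j$ and $V^{j+1}$. By Lemma 3, the other coordinates are independent and uniform on $[a_j,b_j]$ in both vectors: this follows from (ii) for $V^j$, and from (i) applied to $\phi_{j+1}$ for $V^{j+1}$. So $V^j$ and $V^{j+1}$ have the same law. Consequently $V=V^m$ has independent uniform coordinates.

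If $\tau_i=j$ and $G(w_i)=1$, then $V_i=\phi_j(w_{(j)})=a_j\le p$. If $\tau_i=j$ and $G(w_i)=0$, then $V_i=b_j\ge p$. The claim follows with $N=\sum_iG(w_i)$.

In the general case, append to each label an independent uniform variable $\eta$, which the sampler ignores. Apply the binary case to the functions $\mathbf 1\{\eta<g_j(w)\}$. The value of $p$ is unchanged, and $N=\sum_i\mathbf 1\{\eta_i<G(w_i)\}$ has conditional mean $m\hat p$. ∎

**Proposition 5.** *For $0<\delta\le1/2$, each of the following inequalities holds with probability at least $1-\delta$:*

$$p-\hat p\le\sqrt{\frac{\ln(e/\delta)}{2m}},\qquad \hat p-p\le\sqrt{\frac{\ln(e/\delta)}{2m}},\qquad \mathrm{kl}(\hat p\|p)\le\frac{\ln(2em/\delta)}m .$$

*If the $g_j$ are binary, the factor $e$ can be omitted.*

**Proof:** Let $\Psi(a,u)$ be $2m(u-a)_+^2$, $2m(a-u)_+^2$ or $m\,\mathrm{kl}(a\|u)$, and let $C$ be $1$, $1$ or $2m$ respectively. We claim that

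$$\mathbb P\big(\Psi(N/m,p)>y\big)\le Ce^{-y}\qquad(y\ge\ln2). \tag{5}$$

Lemma 4 gives $(p-N/m)_+\le K^-$ and $(N/m-p)_+\le K^+$, so the first two cases follow from Theorem 2.

For the third case, fix $0\le i<m$ and let $u>i/m$ solve $m\,\mathrm{kl}(i/m\|u)=y$. If $N=i$, $p>i/m$ and $\Psi(i/m,p)>y$, then $V_{[i+1]}\ge p>u$. The event $V_{[i+1]}>u$ says that a binomial variable with parameters $(m,u)$ is at most $i$. By Chernoff's bound, it has probability at most $e^{-y}$. The case $p<i/m$, with $1\le i\le m$, is symmetric. Adding these $2m$ probabilities proves (5), which settles the binary case.

For general $g_j$ we use a standard convex comparison, as in [18]. Put $y_0=\ln(C/\delta)\ge\ln2$. The function $\Psi$ is convex in its first argument, and $p$ is determined by the pool. Markov's inequality and the conditional Jensen inequality give

$$\mathbb P\big(\Psi(\hat p,p)>y_0+1\big)\le\mathbb E\big(\Psi(\hat p,p)-y_0\big)_+\le\mathbb E\big(\Psi(N/m,p)-y_0\big)_+\le\int_{y_0}^\infty Ce^{-y}dy=\delta .\qquad∎$$

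### 3.2 A Uniform Risk Bound for the Cascade

The *cascade* after $q$ queries is the ranking function $\bar F_q$ that equals $\bar f_j$ on $B_j$ for $j\le q$, and equals $\bar f_{q+1}$ on $R_q$.

---

**Algorithm 1.** Selective sampling with a cascade as output

**Input:** a pool and a score-based sampler.

**For** $j=1,2,\dots$, until any stopping rule halts the run after $q$ queries:

- Compute $\bar f_j$ and $s_j$ from the examples labeled so far.
- Query the remaining point of largest key. Store $\bar f_j$, $s_j$ and this key $\theta_j$.

Compute $\bar f_{q+1}$.

**Output:** the function $\bar F_q$. On input $x$, it draws $\xi$ and finds the first $j\le q$ with $(s_j(x),\xi)\ge\theta_j$. It returns $\bar f_j(x)$, or $\bar f_{q+1}(x)$ if there is no such $j$.

---

With $t$ batches of $k$ queries, as in [1], only the last threshold of each batch is needed, so the cascade is a decision list with $t$ tests. It is randomized only on ties. It can differ from the last ranker only on $W\setminus R_q$. The mass of this set has mean $q/(m+1)$, because it equals $V_{[q]}$ in the proof of Lemma 4 when all $g_j=1$.

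The empirical divergence of the cascade on the whole pool is

$$\hat D_q=\frac1m\Big[\sum_{j\le q}d(\bar f_j,x_{(j)})+\sum_{j>q}d(\bar f_{q+1},x_{(j)})\Big].$$

The second sum runs over the unqueried instances and does not depend on their order. For the divergence-based strategy, the first sum is the total of the scores at which the queries were made.

**Theorem 6.** *Consider any score-based sampler, any distribution $\mathcal D$, any prior $\pi$ on $\{0,\dots,m\}$, and $0<\delta\le1/2$. Put $L_q=\ln\frac1{\delta\pi(q)}$. With probability at least $1-\delta$, simultaneously for all $q$ with $\pi(q)>0$,*

$$D(\bar F_q)\le\hat D_q+\sqrt{\frac{1+L_q}{2m}},\qquad\text{and hence}\qquad \epsilon(\bar F_q)\le\epsilon(\bar f^{cv})+\hat D_q+\sqrt{\frac{1+L_q}{2m}}. \tag{6}$$

*The same guarantee holds for each of the inequalities*

$$D(\bar F_q)\ge\hat D_q-\sqrt{\frac{1+L_q}{2m}},\qquad \mathrm{kl}\big(\hat D_q\,\|\,D(\bar F_q)\big)\le\frac{1+L_q+\ln(2m)}m .$$

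*If $d$ is binary, $1+L_q$ can be replaced by $L_q$.*

**Proof:** Fix $q$ and take $g_j(w)=d(\bar f_{\min(j,q+1)},x)$. These functions are predictable. In (4) they give $p=D(\bar F_q)$ and $\hat p=\hat D_q$. Apply Proposition 5 with $\delta\pi(q)$ in place of $\delta$, take a union bound over $q$, and use (2). ∎

For a budget fixed in advance, $\pi(q)=1$ and the deviation does not depend on $q$. Since the bound is simultaneous in $q$, the stopping rule may inspect the whole pool, as the convergence test of [1] does. The same method also bounds the last ranker, in the form known for binary losses from [9, 11], and this allows a direct comparison with (1).

**Corollary 7.** *Under the same assumptions, with probability at least $1-\delta$, for all $q$ with $\pi(q)>0$,*

$$D(\bar f_{q+1})\le\frac qm+\frac1m\sum_{j>q}d(\bar f_{q+1},x_{(j)})+\sqrt{\frac{1+L_q}{2m}}. \tag{7}$$

*The bound on $D(\bar F_q)$ in (6) never exceeds the right side of (7). If $m\ge34$ and $1\le q<m$, the right side of (7) never exceeds that of (1).*

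**Proof:** For (7), repeat the previous proof with $g_j=1$ for $j\le q$, so that $G\ge d(\bar f_{q+1},\cdot)$. The first comparison holds because $d\le1$.

For the second, the Cauchy–Schwarz inequality gives $(\alpha+z)^2\le\alpha+z^2/(1-\alpha)$ for $0<\alpha<1$. With $\alpha=q/m$, this yields

$$\frac qm+\sqrt{\frac{1+L_q}{2m}}\le\sqrt{\frac{2q(m-q)/m+1+L_q}{2(m-q)}} .$$

The middle term of (7) is at most $\hat d$, so it suffices to show that $\ln\binom mq\ge1+2q(m-q)/m$.

Let $\varphi(q)=\ln\binom mq-2q(m-q)/(m+1)$. When $y=(m-2q-1)/(m+1)$ is nonnegative, $\varphi(q+1)-\varphi(q)=\ln\frac{1+y}{1-y}-2y\ge0$. Since $\varphi(q)=\varphi(m-q)$, we get $\varphi(q)\ge\varphi(1)\ge\ln m-2\ge3/2$. Replacing the denominator $m+1$ by $m$ in $\varphi$ costs at most $1/2$, which finishes the proof. ∎

Bound (1) also allows queries chosen by an arbitrary inspection of the pool. Such queries can be combined with Theorem 6. Suppose that a fixed number $r<m$ of pool points are chosen arbitrarily and added to the initial labeled set, and that a score-based sampler is run on the other points. For each fixed set of $r$ indices, condition on the corresponding examples and apply the theorem. A union bound gives (6) with $m-r$ in place of $m$ and $L_q+\ln\binom mr$ in place of $L_q$. Only the arbitrary queries are charged, and $q=0$ recovers (1) up to the additive $1$.

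### 3.3 An Evolving Reference

The bounds above take the worst label at every instance, including those whose label has been queried. To use these labels, define the *evolved reference* $\bar r_q$ to be $\bar f_j$ on $B_j$ for $j\le q$, and $\bar f^{cv}$ on $R_q$. Let $\Delta_j=\Delta(\bar f_j,x_{(j)},\ell_{(j)})\in[-1,1]$ be the difference of costs observed at the $j$-th query, before retraining.

**Theorem 8.** *In the setting of Theorem 6, fix $0<\lambda\le1/2$ and put*

$$\gamma_q=\frac\lambda m\sum_{j\le q}\Delta_j^2+\frac1{\lambda m}\ln\Big(\frac2\delta\sqrt{\frac m{m-q}}\Big).$$

*With probability at least $1-\delta$, for all $q<m$,*

$$\Big|\epsilon(\bar r_q)-\epsilon(\bar f^{cv})-\frac1m\sum_{j\le q}\Delta_j\Big|\le\gamma_q . \tag{8}$$

*With probability at least $1-2\delta$, for all $q<m$ with $\pi(q)>0$,*

$$\epsilon(\bar F_q)\le\epsilon(\bar f^{cv})+\frac1m\sum_{j\le q}\Delta_j+\frac1m\sum_{j>q}d(\bar f_{q+1},x_{(j)})+\gamma_q+\sqrt{\frac{1+L_q}{2m}}. \tag{9}$$

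**Proof:** We adapt the exponential martingale of a Poisson process to a pool of fixed size. Let $h_j(w)=1-\lambda\Delta(\bar f_j,x,\ell)>0$, $\rho_j=\mu(R_j)$ and $I_j=\sum_{l\le j}\int_{B_l}h_l\,d\mu$. For $0\le j<m$, put

$$M_j=\frac{(m-j)!}{(m\rho_j)^{m-j}}\;e^{-mI_j}\prod_{l\le j}h_l(w_{(l)}).$$

Fix $1\le j<m$ and condition on $\mathcal F_{j-1}$. Write $n=m-j+1$ and $d\nu=h_j\mathbf 1_{R_{j-1}}d\mu$. Let $\rho(w)$ be the value that $\rho_j$ takes when $w_{(j)}=w$. By Lemma 3, $w_{(j)}$ has density $n\rho(w)^{n-1}/\rho_{j-1}^n$ with respect to $\mu$ on $R_{j-1}$. When $w_{(j)}=w$,

$$\frac{M_j}{M_{j-1}}=\frac{m\,\rho_{j-1}^n}{n\,\rho(w)^{n-1}}\;h_j(w)\,e^{-m\nu\{w':\,w'\succeq_j w\}} .$$

Multiplying by the density and using (3), we obtain

$$\mathbb E\Big[\frac{M_j}{M_{j-1}}\,\Big|\,\mathcal F_{j-1}\Big]\le\int me^{-m\nu\{w':\,w'\succeq_j w\}}\,d\nu(w)=\int_0^{\nu(W)}me^{-my}\,dy\le1 .$$

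So $(M_j)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta/2$, we have $M_q/M_0\le2/\delta$ for all $q<m$.

Let $\kappa_n=\max_{y\ge0}e^{-y}y^n/n!=e^{-n}n^n/n!$. Then $M_0=e^{-m}/\kappa_m$, and $(m-q)!/(m\rho_q)^{m-q}\ge e^{-m\rho_q}/\kappa_{m-q}$. The sequence $\sqrt n\,\kappa_n$ increases for $n\ge1$, since consecutive terms have ratio $e^{-1}(1+1/n)^{n+1/2}>1$. Hence $\kappa_m/\kappa_{m-q}\ge\sqrt{(m-q)/m}$. Moreover, $1-\rho_q-I_q=\lambda\big(\epsilon(\bar r_q)-\epsilon(\bar f^{cv})\big)$. Therefore

$$\frac{M_q}{M_0}\ge\sqrt{\frac{m-q}m}\;\exp\Big(\lambda m\big(\epsilon(\bar r_q)-\epsilon(\bar f^{cv})\big)\Big)\prod_{j\le q}(1-\lambda\Delta_j).$$

Take logarithms and use $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$. This gives one side of (8). The same argument with $-\lambda$ gives the other.

For (9), note that $\bar F_q$ and $\bar r_q$ agree outside $R_q$. Hence $\epsilon(\bar F_q)\le\epsilon(\bar r_q)+\int_{R_q}d(\bar f_{q+1},x)\,d\mu$. Bound this integral by Proposition 5 at level $\delta\pi(q)$, with $g_j=0$ for $j\le q$ and $g_j=d(\bar f_{q+1},\cdot)$ for $j>q$. A union bound over $q$, together with (8), completes the proof. ∎

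The terms $\Delta_j$ may be negative, so these bounds can go below $\epsilon(\bar f^{cv})$. On the event (8), the upper bound for $\bar r_q$ does so whenever the true improvement exceeds $2\gamma_q$.

To see the size of $\gamma_q$, let $\Lambda=\ln(2\sqrt2/\delta)$, take a budget $Q$ with $4\Lambda\le Q\le m/2$, and choose $\lambda=\sqrt{\Lambda/Q}$. Then $\gamma_q\le2\sqrt{Q\Lambda}/m$ for all $q\le Q$. An improvement is thus certified after $Q$ queries as soon as the mean observed gain per query exceeds $2\sqrt{\Lambda/Q}$. To obtain numerical bounds on the risks, any bound on $\epsilon(\bar f^{cv})$ can be substituted, for example [1, Lemma 4].

## 4 Tightness and Numerical Comparison

### 4.1 Two Lower Bounds

Both constructions use the divergence-based strategy with two alternatives, exactly one of which is relevant. The cost is the rank loss, and the reference always returns the same order. Then $d(\bar f,x)$ is the indicator that $\bar f$ disagrees with the reference at $x$, and a ranker is specified by its disagreement set.

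The first result shows that, for binary divergences, the valid monotone bounds are exactly the simultaneous confidence bands for a distribution function.

**Proposition 9.** *Let $0\le U(0)\le\dots\le U(m)$ with $U(m)>1$. Over all distributions, budgets $q\le m$ and score-based samplers with binary $d$,*

$$\max\ \mathbb P\big(D(\bar F_q)\ge U(m\hat D_q)\big)=\mathbb P\big(V_{[i+1]}\ge U(i)\text{ for some }0\le i<m\big),$$

*where $V_1,\dots,V_m$ are independent and uniform. The maximum is attained by the divergence-based strategy with a suitable base learner.*

**Proof:** By Lemma 4, if $m\hat D_q=i$ and $D(\bar F_q)\ge U(i)$, then $i<m$ and $V_{[i+1]}\ge U(i)$. This proves the upper bound.

For equality, take $x$ uniform on $[0,1]$, $k=1$, $q=m$, and $u_j=U(j-1)$. Let the disagreement set of $\bar f_j$ be $\{x\le u_j\}$ if $x_{(l)}\le u_l$ for all $l<j$, and empty otherwise. Suppose that $x_{[j]}>u_j$ for some $j\le m$, and take the first such $j$.

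For $l<j$, the set $\{x\le u_l\}$ contains at least $l$ pool points. By induction, step $l$ selects one of them, with score $1$, so $B_l\subset\{x\le u_l\}$. The set $\{x\le u_j\}$ contains exactly $j-1$ pool points, and all of them have been selected before step $j$. That step therefore selects a point of score $0$. It follows that $B_j\supset R_{j-1}\cap\{x\le u_j\}$, and that all later rankers agree with the reference.

The disagreement set of the cascade is thus $[0,u_j]$. So $m\hat D_m=j-1$ and $D(\bar F_m)=U(j-1)$. Since the order statistics have no atoms, the upper bound is attained. ∎

For $U(i)=i/m+\sqrt{\ln(1/\delta)/(2m)}$, the worst-case probability is $\mathbb P\big(2m(K^-)^2\ge\ln(1/\delta)\big)$. By Smirnov's limit theorem (see [16]), it tends to $\delta$ as $m\to\infty$. The binary form of (6) is therefore asymptotically exact at every confidence level.

The second result shows that the term $q/m$ in (7) cannot be removed by a better analysis or by a different empirical estimate.

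**Proposition 10.** *For all $1\le q\le m$, there is a base learner for the divergence-based strategy with the following property. For every estimator $\hat e$ computed from the pool and all its labels, some distribution satisfies*

$$\mathbb P\Big(|\hat e-D(\bar f_{q+1})|\ge\frac q{8m}\Big)\ge\frac14 .$$

**Proof:** We use polynomial secret sharing [19]. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge2q$. Let $\mathcal X=\{\star\}\cup S$, where $S$ is the set of vectors $(u,y_0,\dots,y_q)\in\mathbb F^{q+2}$. Put $\alpha=q/(2m)$.

Polynomials $\psi_0,\dots,\psi_q$ define a distribution as follows. With probability $1-\alpha$, the instance is $\star$. Otherwise it is $(u,\psi_0(u),\dots,\psi_q(u))$, with $u$ uniform on $\mathbb F$. The label is constant.

The strategy makes one batch of $q$ queries, and its initial ranker has disagreement set $S$. Let $u_1,\dots,u_J$ be the distinct values of $u$ among the queried points of $S$. The learner interpolates the coordinate $y_J$ at these values by a polynomial $\hat\psi$ of degree less than $J$, with $\hat\psi=0$ if $J=0$. It returns the ranker with disagreement set $\{x\in S:y_J\ne\hat\psi(u)\}$.

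Now draw $\psi_i(u)=\beta_iu^i+\chi_i(u)$, where $\beta_i$ is a fair bit, $\chi_i$ is uniform among the polynomials of degree less than $i$, and all these choices are independent. Then $\psi_J(u)-\hat\psi(u)=\beta_J\prod_{l\le J}(u-u_l)$, so

$$D(\bar f_{q+1})=\alpha\beta_J\big(1-J/|\mathbb F|\big).$$

This is $0$ when $\beta_J=0$, and at least $\alpha/2$ when $\beta_J=1$.

By Markov's inequality, with probability at least $1/2$ the pool has at most $q$ points in $S$. In that case they are all queried, and $u_1,\dots,u_J$ are the only values of $u$ in the pool. The values of $\chi_J$ at $J$ distinct points are independent and uniform, and the other polynomials are independent of $\psi_J$. Hence, given the pool, $\beta_J$ is still a fair bit. Any estimator then errs by at least $\alpha/4$ with conditional probability at least $1/2$.

The probability of such an error, averaged over the polynomials, is at least $1/4$. It is therefore at least $1/4$ for some choice of them. ∎

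When $q$ is proportional to $m$, the divergence of the last ranker cannot be estimated consistently in the worst case. That of the cascade from the same run is estimated at rate $1/\sqrt m$.

### 4.2 Numerical Values

Table 1 evaluates the formulas at pool sizes and budgets that occur in the experiments of [1].

**Table 1.** Terms added to the empirical divergence, for a fixed budget and $\delta=0.025$. The column for (7) includes $q/m$.

| $m$ | $q$ | Bound (1) | Last ranker (7) | Cascade (6) |
|---|---|---|---|---|
| 394 | 50 | 0.47 | 0.20 | 0.08 |
| 121 | 24 | 0.56 | 0.34 | 0.14 |
| 121 | 60 | 0.83 | 0.64 | 0.14 |

The empirical terms of the three bounds differ, since $\hat D_q$ includes the queried points. In total, (6) improves on (7) by $\frac1m\sum_{j\le q}\big(1-d(\bar f_j,x_{(j)})\big)$. This gain is largest when the queried divergences are well below $1$. When they are close to $1$, the useful bound is (9), which replaces them by the observed $\Delta_j$.

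## 5 Conclusion

We have shown that a pool explored by a score-based sampler validates the resulting cascade almost as well as a fresh sample of the same size. The proofs use only the boundedness of the cost, so they apply beyond ranking.

The result has two restrictions. The scores may depend on the pool only through the points already selected, which excludes rules such as expected error reduction. The bound without a compression term also concerns the cascade and not the last ranker, which Proposition 10 shows to be unavoidable. Within this scope, (1) the deviation does not grow with the query budget, (2) labels may be noisy, (3) the worst case is known exactly for binary divergences, and (4) the queried labels can certify an improvement over the initial reference. We have not determined the best constant in place of the additive $1$ for real-valued divergences, and we have not measured how the cascade compares with the last ranker on real collections.
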